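# Community-Level Influence Maximization with Bounded Thresholds: An Exact Approximation Curve

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Influence Maximization at the Community level (IMC), $k$ seeds start a cascade, and each of $r$ disjoint communities pays its benefit once enough of its members are active. For thresholds at most a constant $h\le k$, we determine the best possible guarantee as a function of the fraction $\mu$ of the total benefit that an optimal seed set earns. It is $\Gamma_h(\mu)$, the lower convex envelope of $(1-e^{-\mu})^h$ on $[0,1]$. For every fixed $\mu$, exceeding this fraction by any constant is NP-hard. Conversely, a randomized near-linear-time algorithm earns this fraction in expectation, up to a factor $1-\epsilon$ for large $k$ and a constant factor for all $k\ge h$. As a consequence, the expected ratio $\Omega(r^{-(1-1/h)})$ is attainable in near-linear time. We also show that no choice of submodular bounds lets Sandwich Approximation certify a better worst-case ratio. Finally, unless NP $\subseteq$ BPP, seeding communities directly is optimal up to a constant factor once thresholds reach a large enough multiple of $\log r$.**

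***Index Terms*—Influence Maximization; Community Thresholds; Hardness of Approximation; Near-Linear Time**

## I. Introduction

Influence Maximization (IM) seeks $k$ users of a social network whose activation spreads as widely as possible [1]. Its approximability is well understood. The ratio $1-1/e$ cannot be improved unless P = NP [2], and reverse sampling approaches it in nearly linear time [3], [4], [5].

Nguyen, Zhou and Thai [6] introduced the community-level problem IMC, in which a community pays only when the number of its active members reaches a threshold. The objective is no longer submodular. For $r$ communities with thresholds at most $h$, they give three algorithms. UBG has a data-dependent guarantee based on Sandwich Approximation. MAF seeds communities directly and has ratio $\lfloor k/h\rfloor/r$. BT has ratio $(1-1/e)/k^{h-1}$.

For $h=2$, the better of MAF and BT has ratio $\Omega(r^{-1/2})$. This combination solves one greedy subproblem per node, and it did not finish on their largest network. Their lower bound assumes the exponential time hypothesis and rules out only a factor subpolynomial in $r$.

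We ask what replaces $1-1/e$ when thresholds exceed one, and whether it can be reached as quickly as in IM. The answer depends on $\mu$, the optimum divided by the total benefit $b$. This is the parameter that also governs the sample complexity in [6]. Let $\Gamma_h$ be the lower convex envelope of $(1-e^{-z})^h$ on $[0,1]$. Our contributions are as follows.

- For all fixed $h$, $\mu$ and $\epsilon$, it is NP-hard to tell whether the optimum is at least $\mu b$ or at most $(\Gamma_h(\mu)+\epsilon)b$ (Theorem 1).
- For fixed $h,\epsilon$ and every $k\ge h$, a near-linear-time algorithm has expected benefit at least $(1-\epsilon)\kappa\,\Gamma_h(\mu)b$. Here $\kappa=\prod_{i<h}(1-i/k)$, which tends to 1 as $k$ grows (Theorem 2). The value $\mu$ need not be known or constant.
- Under the same conditions, the expected ratio $\Omega(\min\{1,k/r\}^{1-1/h})$ is attainable in near-linear time (Corollary 1). This recovers the square-root guarantee of [6] without enumerating seeds.
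- Two short constructions limit the other methods of [6]. The ratio of MAF is optimal up to a constant for thresholds above $C\ln r$, unless NP $\subseteq$ BPP (Theorem 3). For $h\ge2$, no submodular sandwich certifies a worst-case ratio above $r^{-(1-1/h)}$ (Theorem 4).

**Related work.** The closest work is [6], whose sampling scheme we use. The case $h=1$ of our curve is the classical $1-1/e$ threshold. Barman, Fawzi and Fermé [7] extend that threshold to coverage with concave rewards, which excludes the all-or-nothing rewards of IMC. Shi et al. [8] study the related partial set multi-cover problem when a constant fraction of the requirements must be met. They allow the cost to grow by a polylogarithmic factor, whereas we keep the budget fixed.

Our main reduction builds on Feige's [2]. It adds blank questions, in the manner of Feige and Kilian [9], to prevent a solution from concentrating its seeds.

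The algorithm combines several known ideas: knapsack-cover inequalities [10], greedy ascent on a smoothed minimum [11], and the sparsification argument behind margin bounds [12]. Prescribed seeds were used to shorten reverse searches in [13], and random prescribed seeds appear in [5]. The new step is to explore each sample only to a depth proportional to its current fractional value.

**Organization.** Section II defines the curve and proves the lower bound. Section III introduces a fractional benefit and estimates it from samples. Section IV optimizes and rounds it, and Section V assembles the algorithm. Section VI treats MAF and UBG, and Section VII concludes.

## II. Models and Problem Definition

### A. Propagation Model and the Approximation Curve

The network is a directed graph on a set $V$ of $n$ nodes, with $m$ edges. In the Independent Cascade model, each edge is live independently with a given probability. A seed set activates the nodes that it reaches along live edges.

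We are given disjoint communities $C_1,\dots,C_r\subseteq V$, which need not cover $V$. Community $C_i$ has a benefit $b_i>0$ and an integer threshold $1\le h_i\le\min\{h,|C_i|\}$. It is *influenced* when at least $h_i$ of its members are active. Let $c(S)$ be the expected benefit of the communities influenced by $S$.

**Definition 1** (IMC [6]). *Find a set $S$ of $k$ nodes that maximizes $c(S)$.*

Let $S^*$ be optimal, and write $b=\sum_i b_i$ and $\mu=c(S^*)/b$.

**Definition 2.** *Let $\psi_h(z)=(1-e^{-z})^h$. The curve $\Gamma_h$ is the largest convex function on $[0,1]$ that nowhere exceeds $\psi_h$.*

The function $\psi_h$ is convex for $z\le\ln h$ and concave afterwards. There are therefore three cases.

- $\Gamma_1(\mu)=(1-1/e)\mu$.
- $\Gamma_2$ equals $\psi_2$ up to a point $\mu_0\approx0.56$, and then follows the tangent line to $(1,\psi_2(1))$.
- $\Gamma_h(\mu)=(1-e^{-\mu})^h$ for $h\ge3$.

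We have $z\psi_h'(z)/\psi_h(z)\le h$, and the corresponding quotient for $\Gamma_h$ does not increase along a linear piece. Hence
$$\Gamma_h(\alpha\mu)\ge\alpha^h\,\Gamma_h(\mu)\qquad(0\le\alpha\le1).\tag{1}$$
In particular, $\Gamma_h(\mu)\ge(1-1/e)^h\mu^h$.

### B. Inapproximability

**Theorem 1.** *Fix $h\ge1$, $\mu\in(0,1]$ and $0<\epsilon<\mu-\Gamma_h(\mu)$. It is NP-hard to distinguish instances with $c(S^*)\ge\mu b$ from instances with $c(S^*)\le(\Gamma_h(\mu)+\epsilon)b$. This holds even when all edge probabilities and benefits are 1 and every community has size and threshold $h$.*

We use two published results.

*Gap satisfiability* [2]. Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

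*Parallel repetition* [14]. Suppose a two-prover one-round game has value at most $1-\alpha$. Then its $t$-fold repetition has value at most $\beta^t$, where $\beta<1$ depends only on $\alpha$ and the number of possible answers.

*Proof.* **The game.** The first prover receives a uniformly random clause and answers with one of its seven satisfying assignments. With probability $\eta$, the second prover receives a random variable of that clause and must give it the same value. Otherwise the second prover receives a blank, has only one possible answer, and the provers win. For a far formula, the value is at most $1-\eta\gamma_0/3$.

Repeat this game $t$ times in parallel. Write $v$ and $w$ for the questions to the first and second prover, and $\Sigma_w$ for the set of answers to $w$. Each answer $\sigma$ to $v$ determines one winning answer $\pi_{v,w}(\sigma)\in\Sigma_w$.

**Parameters.** Put $\delta=\epsilon/6$. By Definition 2 and continuity, there is a distribution $\mathcal D$ on at most two rational points of $[0,1]$, with rational probabilities, such that
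$$\mathbb E_{\mathcal D}\,z\ge\mu,\qquad \mathbb E_{\mathcal D}\,\psi_h(z)\le\Gamma_h(\mu)+\delta.$$
Choose the following constants in order:

1. an integer $q\ge2$ with $(1-(1-z/q)^q)^h\le\psi_h(z)+\delta$ on $[0,1]$;
2. $L_0=\lceil hq/\delta\rceil$;
3. a rational $\eta>0$ with $2h\sqrt{\eta L_0}\le\delta$;
4. $t$ such that the repeated game has value at most $\delta/(hqL_0)^2$ for far formulas.

**The network.** Create a node $(v,\sigma)$ for each question $v$ and answer $\sigma$. Let $k$ be the number of questions $v$. The following experiment generates a community with $h$ new members.

1. Draw $w$. Given $w$, draw $hq$ independent questions $v_{j,i}$, for $j\in[h]$ and $i\in[q]$.
2. Draw $z\sim\mathcal D$. Independently for each $\xi\in\Sigma_w$, let $F(\xi)$ be undefined with probability $1-z$, and otherwise uniform in $[q]^h$.
3. Add an edge from $(v_{j,i},\sigma)$ to member $j$ whenever $F(\pi_{v_{j,i},w}(\sigma))$ is defined and its $j$-th coordinate is $i$.

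There are polynomially many outcomes, and their probabilities have a polynomially bounded common denominator. For each outcome, create a number of disjoint communities proportional to its probability, with $r\ge k/\delta$ in total. The reduction is thus deterministic and runs in polynomial time.

**Completeness.** For each $v$, seed the answer given by a satisfying assignment. In any community, all $hq$ positions then project to the same $\xi$. If $F(\xi)$ is defined, member $j$ is reached from position $(j,F(\xi)_j)$ for every $j$. The influenced fraction is $\mathbb E z\ge\mu$.

**Soundness.** Let the formula be far, and let $|S|=k$. Members have no outgoing edges, so seeded members affect at most $\delta r$ communities. It remains to consider seeds of the form $(v,\sigma)$.

Let $L(v)$ count the seeds with question $v$, so $\mathbb E L(v)\le1$. Call $v$ *heavy* if $L(v)>L_0$. By Markov's inequality, some position holds a heavy question with probability at most $\delta$. Let $L'$ be zero on heavy questions and equal to $L$ elsewhere.

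Two positions *collide* if neither is heavy and they have seeded answers with the same projection. Consider the following strategy for the provers. The first returns a random seeded answer to $v$. The second draws $v'$ given $w$ and projects a random seeded answer to $v'$. Either prover answers arbitrarily if no seeded answer exists.

This strategy wins with probability at least $L_0^{-2}$ times the probability that two fixed positions collide. Hence some pair of positions collides with probability at most $\delta$.

Now fix $z$, $w$ and questions $v_{j,i}$ with no heavy position and no collision. Different positions read disjoint sets of values of $F$. The members are therefore reached independently, and member $j$ is reached with probability at most
$$1-(1-z/q)^{\sum_i L'(v_{j,i})}.$$
Average the product of these bounds over all choices of the $v_{j,i}$, given $w$ and $z$. By independence and Jensen's inequality, the average is at most $G_z(\lambda(w))$, where
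$$G_z(\lambda)=\big(1-(1-z/q)^{q\lambda}\big)^h,\qquad \lambda(w)=\mathbb E[L'(v)\mid w].$$

Since $G_z$ need not be concave, we must show that $\lambda(w)$ is nearly constant. Let $I\subseteq[t]$ be the set of non-blank coordinates. It is independent of $v$, and $w$ depends on $v$ only through $(I,v_I)$. With the orthogonal decomposition $L'=\sum_{T\subseteq[t]}L'_T$ of [15, Section 8.3],
$$\operatorname{Var}\lambda(w)\le\operatorname{Var}\mathbb E[L'\mid I,v_I]=\sum_{T\ne\emptyset}\eta^{|T|}\|L'_T\|_2^2\le\eta\,\mathbb E[L'^2]\le\eta L_0.$$
The function $G_z$ is nondecreasing and $2h$-Lipschitz, and $\mathbb E\lambda(w)\le1$. Thus
$$\mathbb E_w\,G_z(\lambda(w))\le G_z(1)+2h\sqrt{\eta L_0}\le\psi_h(z)+2\delta.$$
Averaging over $z$ gives at most $\Gamma_h(\mu)+3\delta$. Seeded members, heavy positions and collisions add at most $3\delta$. □

Adding $h$ isolated members to each community does not affect the proof. The theorem therefore also holds when each threshold is half the community size, as in the experiments of [6]. With their default size 8 and threshold 4, it is NP-hard to influence 16% of the communities even when all of them can be influenced.

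## III. Benefit Estimation

In Sections III–V we assume $k\ge h$ and fix $h$ and a small $\epsilon>0$. Constants in $O(\epsilon)$ depend only on $h$, while other hidden constants may depend on both $h$ and $\epsilon$. Arithmetic has unit cost. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved exhaustively.

A *Reverse Influenceable Community* (RIC) sample $g$ consists of a community $C_i$, drawn with probability $b_i/b$, and an independent set of live edges [6]. Write $h_g$ for its threshold. Then
$$c(S)=b\cdot\Pr_g[S\text{ reaches at least }h_g\text{ members of the community}].\tag{2}$$
Edge states are drawn only when first inspected, and are then stored.

To handle large communities, we color each node once, independently and uniformly, with one of $s=\lceil h^2/\epsilon^2\rceil$ colors. This splits each community into $s$ *groups*. Let $R_g(j)$ be the set of nodes that reach some member of group $j$ in sample $g$.

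**Definition 3** (Fractional benefit). *A sample $g$ has one constraint for each $A\subseteq[s]$ with $|A|<h_g$, with coefficients*
$$a_{g,A}(u)=\min\left\{1,\ \frac{|\{j\notin A:u\in R_g(j)\}|}{h_g-|A|}\right\}.$$
*It has one further constraint $\star$, with $a_{g,\star}(u)=1/k$. For $x\in\mathbb R_{\ge0}^V$, let*
$$z_g(x)=\min_A\,a_{g,A}\cdot x,\qquad Z(x)=\mathbb E_g\,z_g(x),$$
*where the minimum includes $\star$.*

Each sample has at most $K=(s+1)^h+1$ constraints, which is a constant. Write $|x|=\sum_u x_u$, and identify sets and multisets with their count vectors. The function $z_g$ is homogeneous and satisfies $z_g(x)\le|x|/k$.

**Lemma 1.** *With probability at least $1-\epsilon$ over the coloring, $\Pr_g[z_g(S^*)=1]\ge(1-\epsilon)\mu$.*

*Proof.* If $S^*$ reaches $h_g$ groups, then it reaches at least $h_g-|A|$ groups outside any $A$. Hence $z_g(S^*)=1$.

For each sample influenced by $S^*$, fix $h_g$ reached members. Two of them share a color with probability at most $\epsilon^2$. The expected measure of samples lost in this way is at most $\epsilon^2\mu$, and Markov's inequality finishes the proof. □

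We will use only about $k/\mu$ samples, up to logarithmic factors. A fractional solution may have just as many nodes in its support, so a direct union bound is too weak. We treat each level of $z_g$ separately instead.

**Lemma 2.** *Let $\mathcal R$ consist of $N\le n^2$ independent samples. With probability at least $1-n^{-2}$, every $y\ge0$ with $|y|=k$ satisfies*
$$\sum_{g\in\mathcal R}z_g(y)\le(1+O(\epsilon))\,N Z(y)+O(k\log^3n).$$

*Proof.* Choose $J=O(\log n)$ with $Ke^{-\epsilon^2J/4}\le n^{-3}$. For a nonempty multiset $U$ of nodes, let $E_U=\{g:z_g(U)\ge J\}$.

A binomial variable $X$ satisfies $\Pr[X\ge(1+\epsilon)\mathbb EX+d]\le e^{-\epsilon d/2}$. There are at most $n^t$ multisets of size $t$. So, with probability at least $1-n^{-2}$, every $U$ satisfies
$$|\mathcal R\cap E_U|\le(1+\epsilon)N\Pr[E_U]+8|U|\ln n/\epsilon.\tag{3}$$

Assume (3), and fix $y$ and $\tau\in(0,1]$. Form $U$ from $\lceil(1+\epsilon)Jk/\tau\rceil$ independent draws from $y/k$. For fixed $g$, each $a_{g,A}\cdot U$ is a sum of independent variables in $[0,1]$.

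- If $z_g(y)\ge\tau$, all these sums have mean at least $(1+\epsilon)J$. By Chernoff's bound, $g\notin E_U$ with probability at most $n^{-3}$.
- If $z_g(y)<(1-3\epsilon)\tau$, one sum has mean at most $(1-\epsilon)J$. Then $g\in E_U$ with probability at most $n^{-3}$.

By a union bound and Markov's inequality, some $U$ has both of the following properties. The set $E_U$ contains every $g\in\mathcal R$ with $z_g(y)\ge\tau$, and $\Pr[E_U]\le\Pr[z_g(y)\ge(1-3\epsilon)\tau]+2n^{-3}$. For this $U$, (3) gives
$$|\{g\in\mathcal R:z_g(y)\ge\tau\}|\le(1+\epsilon)N\Pr[z_g(y)\ge(1-3\epsilon)\tau]+O\!\left(\frac{k\log^2n}{\tau}\right).$$
Integrate over $\tau\in[1/N,1]$. Levels below $1/N$ contribute at most 1 to $\sum_g z_g(y)$. □

## IV. Algorithms for the Fractional Problem

### A. Soft-Minimum Greedy (SMG)

Given $N$ samples and a parameter $\Lambda$, we want a vector of mass $k$ with total fractional benefit close to $\Lambda k$. Writing out all the sets $R_g(j)$ could take time $N(n+m)$, so SMG explores them only as needed.

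Fix an integer $p\ge1$ with $K^{1/p}\le e^\epsilon$ and $2K2^{-p}\le\epsilon$. Let $B=(p+1)/\epsilon$. For the current vector $x$, define the *loads* and their soft minimum by
$$L_{g,A}=B+a_{g,A}\cdot x,\qquad L_g=\min_A L_{g,A},\qquad \phi_g=\Big(\sum_A L_{g,A}^{-p}\Big)^{-1/p}.$$
Then $\phi_g\le L_g=B+z_g(x)$, and $\partial\phi_g/\partial L_{g,A}=(\phi_g/L_{g,A})^{p+1}$.

Let $\mathrm{vol}(u)$ be one plus the in-degree of $u$, so that the total volume is $M=n+m$. SMG starts from $x_u=\epsilon N\,\mathrm{vol}(u)/M$ and only increases $x$.

To *explore $g$ at level $\theta$*, run a reverse search from each group. Abort a search as soon as its discovered nodes, including the starting members, have volume above $\theta hM/(\epsilon N)$. This takes $O(1+\theta M/N)$ operations.

Suppose the search from $j$ is aborted and $j\notin A$. Since $a_{g,A}\ge1/h$ on $R_g(j)$, the initial vector alone gives $L_{g,A}>\theta$. Every other load can be computed exactly. **Exploration at level $\theta$ therefore finds all constraints of load at most $\theta$, together with their coefficients.**

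---

**Algorithm 1** SMG

**Input** A collection $\mathcal R$ of $N$ samples, and $\Lambda\ge B/\epsilon$
**Output** A vector of mass $k$, or failure

1. Initialize $x$ as above. Set $\theta_g\leftarrow2B$ and $\ell_g\leftarrow B$ for all $g$.
2. Call Refresh$(g)$ for all $g$.
3. Repeat $N$ times:
   - Choose $u$ maximizing $\mathrm{score}(u)=\sum_g\sum_{A\text{ active}}\omega_{g,A}\,a_{g,A}(u)$.
   - Set $x_u\leftarrow x_u+1$.
   - Refresh each sample with an active load that has grown by a factor of at least $1+1/B$ since its last refresh.
4. Report failure.

**Procedure** Refresh$(g)$

1. Explore $g$ at level $\theta_g$, and set $\ell_g\leftarrow\min\{\theta_g,L_g\}$.
2. If $\sum_{g'}\ell_{g'}\ge(1-5\epsilon)\Lambda N$, halt SMG and return $kx/|x|$.
3. If $\theta_g<2\ell_g$, double $\theta_g$ and go to line 1.
4. Let the *active* constraints of $g$ be those with $L_{g,A}\le2L_g$.
5. Compute their soft minimum $\tilde\phi_g$, and store $\omega_{g,A}\leftarrow(\tilde\phi_g/L_{g,A})^{p+1}$ for each of them.

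---

At line 4 of Refresh we have $\ell_g=L_g\le\theta_g/2$, so all active constraints have been found.

**Lemma 3.** *Any vector $y$ returned by SMG satisfies $\sum_{g\in\mathcal R}z_g(y)\ge(1-7\epsilon)\Lambda k$. If $z_g(S^*)=1$ for at least $\Lambda k$ samples, SMG does not fail.*

*Proof.* We always have $\ell_g\le B+z_g(x)$ and $|x|\le(1+\epsilon)N$. When SMG returns, $\sum_g z_g(x)\ge(1-6\epsilon)\Lambda N$. Homogeneity gives the first claim.

For the second claim, consider the weights stored by a refresh. The numbers $P_A=(\tilde\phi_g/L_{g,A})^p$ sum to 1 over the active constraints. By convexity,
$$\sum_{A\text{ active}}\omega_{g,A}=\sum_{A\text{ active}}P_A^{1+1/p}\ge K^{-1/p}\ge e^{-\epsilon}.$$
If $z_g(S^*)=1$, then $a_{g,A}\cdot S^*\ge1$ for all $A$. The scores of the nodes of $S^*$ therefore sum to at least $e^{-\epsilon}\Lambda k$. So every chosen node has score at least $e^{-\epsilon}\Lambda$.

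Next we compare the stored weights with the true derivatives. At a refresh, inactive loads exceed $2L_g$, so $\phi_g^{-p}\le(1+K2^{-p})\tilde\phi_g^{-p}$. Hence $\partial\phi_g/\partial L_{g,A}\ge e^{-\epsilon}\omega_{g,A}$ for active $A$ at that moment.

Until the next refresh, an active load grows by a factor of at most $(1+1/B)^2$, including the step that triggers that refresh. Meanwhile $\phi_g$ does not decrease. The derivative thus remains at least $e^{-3\epsilon}\omega_{g,A}$ throughout, and all other derivatives are nonnegative.

Each step consequently increases $\sum_g\phi_g$ by at least $e^{-4\epsilon}\Lambda$. Suppose all $N$ steps and their refreshes are completed. Then $\sum_gL_g\ge e^{-4\epsilon}\Lambda N$. The smallest load at the last refresh of $g$ is active, so $\ell_g\ge L_g/(1+1/B)$. It follows that $\sum_g\ell_g\ge e^{-5\epsilon}\Lambda N$. This sum is tested whenever it changes, so SMG would already have returned. □

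**Lemma 4.** *For $N,\Lambda\le n^2$, SMG runs in time $O(\Lambda(M+N)\log^2n)$.*

*Proof.* The values $\ell_g$ never decrease, and the doubling rule maintains $\theta_g\le4\ell_g$. Before every exploration, $\sum_g\ell_g<\Lambda N$. The final levels therefore satisfy
$$\sum_g\theta_g\le4\Lambda N.\tag{4}$$

All loads lie in $[B,B+2N]$. Each refresh after the first requires one of the sample's at most $K$ loads to have grown by a factor $1+1/B$. Each sample thus has $O(\log n)$ refreshes, and by (4) it has $O(\log n)$ doublings.

Keep the scores in a heap, omitting the contribution of $\star$, which is the same for all nodes. For each node, keep a list of the other active constraints in which its coefficient is positive. An exploration, together with replacing that sample's scores and list entries, takes $O(1+\theta_gM/N)$ operations. By (4), the total is $O((N+\Lambda M)\log n)$.

When $x_u$ increases, scan the list of $u$ to update the loads. Each entry scanned raises its load by at least $1/h$, and that load was at most $2\theta_g$. All scans together thus take $O(\sum_g\theta_g)=O(\Lambda N)$ operations. The load of $\star$ grows by exactly $1/k$ per step, so the refreshes it triggers can be scheduled in advance.

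Each heap or dictionary operation costs $O(\log n)$, which gives the bound. □

### B. Rounding

Recall that $\kappa=\prod_{i=0}^{h-1}(1-i/k)$.

**Lemma 5.** *Let $|y|=k$, and let $S$ consist of $k$ independent draws from $y/k$. Then $\mathbb E\,c(S)\ge\kappa\,\Gamma_h(Z(y))\,b$.*

*Proof.* Fix a sample $g$. Put $z=z_g(y)\le1$, $\alpha=z/k$ and $\rho=1-\alpha$. Define
$$Q_t(D)=\prod_{i=0}^{D-1}(1-\rho^{t-i})\quad(D\le t),\qquad Q_t(D)=0\quad(D>t).$$
We claim that if $D$ more groups must be reached and $t\le k$ draws remain, the probability of success is at least $Q_t(D)$.

First, $Q_t$ is nonincreasing and convex in $D$ for $t\le k-1$. For $D\le t$, its successive differences are $Q_t(D)-Q_t(D+1)=Q_t(D)\rho^{t-D}$. They are nonincreasing because $1-\rho^{t-D}\le(k-1)\alpha\le\rho$.

We prove the claim by induction on $t$. It is trivial if $D=0$ or $D>t$. Otherwise let $A$ be the set of groups already reached, so $D=h_g-|A|$. Drawing $u$ reduces $D$ by $D\,a_{g,A}(u)$, which has expectation at least $\alpha D$. By induction and convexity, the success probability is at least
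$$Q_{t-1}(D)+\alpha D\big(Q_{t-1}(D-1)-Q_{t-1}(D)\big)=Q_{t-1}(D-1)\big(1-\rho^{t-D}(1-\alpha D)\big).$$
Since $1-\alpha D\le\rho^D$, this is at least $Q_{t-1}(D-1)(1-\rho^t)=Q_t(D)$. The claim follows.

Thus $S$ influences $g$ with probability at least
$$Q_k(h)\ge\prod_{i<h}\big(1-e^{-z(1-i/k)}\big)\ge\kappa\,\psi_h(z)\ge\kappa\,\Gamma_h(z).$$
Average over $g$, using (2) and the convexity of $\Gamma_h$. □

## V. Algorithmic Framework for IMC

Seeding the $\lfloor k/h\rfloor$ most valuable communities directly, or all of them if there are fewer, earns at least $\mu_{\min}b$, where
$$\mu_{\min}=\min\{1,\ k/(2hr)\}.$$
Hence $\mu\ge\mu_{\min}$, and we can search for $\mu$ geometrically. Choose $\Lambda=\Theta(\log^3n)$ large enough that the additive term in Lemma 2 is at most $\epsilon\Lambda k$.

---

**Algorithm 2** Framework for IMC

**Input** The network, the communities, $k$ and $\epsilon$
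**Output** A seed set

1. Color the nodes as in Section III.
2. For $\hat\mu=1,\ 1-\epsilon,\ (1-\epsilon)^2,\dots$ while $\hat\mu\ge\mu_{\min}/2$:
   - Run SMG on $N=\lceil\Lambda k/\hat\mu\rceil$ fresh samples.
   - If it returns $y$, draw $k$ nodes from $y/k$, pad them to a set of size $k$, and return this set.
3. Return any $k$ nodes.

---

**Theorem 2.** *Fix $h$ and $\epsilon>0$. There is a randomized algorithm that, on every instance with thresholds at most $h$ and $k\ge h$, runs in time $(n+m)\log^{O(1)}n$ and returns $k$ seeds with*
$$\mathbb E\,c(S)\ge(1-\epsilon)\,\kappa\,\Gamma_h(\mu)\,b.$$
*Here $\kappa\ge\max\{1-h^2/k,\ h!/h^h\}$.*

*Proof.* Algorithm 2 makes $O(\log n)$ guesses. Since $k/\mu_{\min}=O(n)$, each guess uses $N=O(\Lambda n)$ samples. Lemma 4 gives the running time.

Some guess lies in $[(1-4\epsilon)\mu,(1-3\epsilon)\mu]$. Suppose the coloring satisfies Lemma 1. For this guess, the expected number of samples with $z_g(S^*)=1$ is then at least $(1+2\epsilon)\Lambda k$. By Chernoff's bound, there are at least $\Lambda k$ of them with probability at least $1-\epsilon$. By Lemma 3, the algorithm then stops at this guess or at a larger one.

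Lemma 2 holds for all guesses with probability at least $1-\epsilon$. Together with Lemma 3, it shows that the returned vector satisfies $NZ(y)\ge(1-O(\epsilon))\Lambda k$. Hence, with probability $1-O(\epsilon)$,
$$Z(y)\ge(1-O(\epsilon))\hat\mu\ge(1-O(\epsilon))\mu.$$
Lemma 5 and (1) give $\mathbb E\,c(S)\ge(1-O(\epsilon))\kappa\,\Gamma_h(\mu)b$. Rescaling $\epsilon$ completes the proof. □

For $k\ge h^2/\epsilon$, the factor $\kappa$ is at least $1-\epsilon$. For smaller $k$, one can instead estimate all $n^{O(1)}$ seed sets by simulation and obtain $(1-\epsilon)c(S^*)$ in polynomial time. Thus, **unless NP $\subseteq$ BPP, $\Gamma_h(\mu)$ is exactly the limit of randomized polynomial time for every fixed $h$ and $\mu$.**

**Corollary 1.** *For fixed $h$ and every $k\ge h$, the expected approximation ratio $\Omega(\min\{1,k/r\}^{1-1/h})$ is attainable in time $(n+m)\log^{O(1)}n$.*

*Proof.* Choose between Algorithm 2 and direct seeding by a fair coin. The expected benefit is $\Omega(\max\{\mu^h,\mu_{\min}\})\,b$. The maximum is at least the weighted geometric mean $\mu\,\mu_{\min}^{1-1/h}$. □

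## VI. Limits of MAF and UBG

### A. Direct Seeding with Large Thresholds

The curve $\Gamma_h$ decays exponentially in $h$. This suggests that direct seeding becomes optimal around $h=\log r$, and the next theorem confirms it.

**Theorem 3.** *There is a constant $C$ with the following property. Let $r=r(k)$ and $h=h(k)$ be polynomially bounded, efficiently computable integer functions with $C\ln r\le h\le k$ and $r>Ck/h$. Unless NP $\subseteq$ BPP, no polynomial-time algorithm distinguishes $c(S^*)=r$ from $c(S^*)\le Ck/h$ on instances with $r$ unit-benefit communities of threshold $h$.*

*Proof.* Take a gap formula with $k$ variables, as in Section II-B. Its *elements* are its $k$ variables and its $5k/3$ clauses. A literal covers its variable and the clauses that contain it.

Suppose the formula is far, and at most $k$ literals leave $d$ variables and $d'$ clauses uncovered. At most $d$ variables have both literals chosen. Some assignment therefore violates at most $d'+5d$ clauses, so $d'+5d\ge5\gamma_0k/3$. Hence at least a fraction $\gamma=\gamma_0/8$ of the elements is uncovered.

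Create a node for each literal, and $r$ communities of size and threshold $h$. Each member independently picks a uniformly random element. It receives an edge of probability 1 from every literal covering that element. A satisfying assignment influences all communities.

For a far formula, fix a set of at most $k$ literals. Call a community *close* if these literals miss fewer than $\gamma h/2$ of its members. Communities are close independently, each with probability at most $e^{-\gamma h/8}$.

Take $C=50/\gamma$ and $j=\lceil48k/(\gamma h)\rceil$. The probability that some set of at most $k$ literals has $j$ close communities is at most
$$4^kr^je^{-\gamma hj/8}\le4^ke^{-\gamma hj/16}\le4^ke^{-3k}.$$
Influencing a community that is not close requires at least $\gamma h/2$ seeds inside it. With high probability, therefore, $c(S^*)\le48k/(\gamma h)+2k/(\gamma h)=Ck/h$. □

### B. Sandwich Approximation

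UBG runs the greedy algorithm on a monotone submodular upper bound $\nu\ge c$. If the result is $S_\nu$, the certified ratio is $(1-1/e)\,c(S_\nu)/\nu(S_\nu)$ [6], [16]. The method can also use a submodular lower bound on $c$. The next example applies to every choice of these bounds.

**Theorem 4.** *For all $h,q\ge2$, there is an instance with $r=q^h$ communities, thresholds $h$ and budget $k=h$ on which every monotone submodular upper bound certifies a ratio of at most $r^{-(1-1/h)}$. On the same instance, every nonnegative submodular lower bound is identically zero.*

*Proof.* Create source nodes $(j,i)$ for $j\in[h]$ and $i\in[q]$. For each $(i_1,\dots,i_h)\in[q]^h$, create a unit-benefit community of size $h$. Its $j$-th member has an edge of probability 1 from $(j,i_j)$. Any $h$ seeds influence at most one community, so $c(S_\nu)\le1$.

All the sources together influence $r$ communities. Split them into $q$ sets of size $h$. A nonnegative submodular function is subadditive, so one of these sets has $\nu$-value at least $r/q$. The greedy guarantee gives $\nu(S_\nu)\ge(1-1/e)r/q$, and the certified ratio is at most $q/r$.

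Finally, $c$ vanishes on sets of size at most one. By subadditivity, a nonnegative submodular lower bound vanishes everywhere. □

## VII. Conclusion

For bounded thresholds, the curve $\Gamma_h$ plays the role in IMC that $1-1/e$ plays in IM. Exceeding it is NP-hard at every fixed $\mu$, and for large budgets it can be approached in near-linear time.

The algorithmic guarantee is in expectation. Its hidden constants grow quickly with $h$ and $1/\epsilon$, and we have not evaluated the algorithm experimentally. Theorem 1 concerns fixed $\mu$, and Theorem 4 concerns sandwich certificates. Neither shows that the exponent in Corollary 1 is optimal among all algorithms, and we leave open whether near-linear time allows a better one.
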